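# Nonparametric Regression on Renewal Processes with Few or No Recorded Sample Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Hölder function of smoothness $\alpha$ is observed, in Gaussian noise of known variance, at the arrival times of a renewal process. When the arrival times are not recorded, the minimax integrated squared error is found up to constants for every interarrival distribution and every $\alpha>0$. When every $m$th time is recorded, it is found for every distribution and every $\alpha<1$. A block thresholded wavelet estimator attains these rates without knowing the distribution or $\alpha$, provided $\alpha$ does not exceed the order of the wavelets. For rescalings of a fixed distribution with finite mean, the known sufficient conditions for the equispaced rate (finite variance and $\alpha\ge1/2$) are replaced by necessary and sufficient ones.

*MSC:* Primary 62G08; secondary 62C20, 60K05.
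*Key words and phrases.* Block thresholding, renewal process, unknown design, minimax risk, Hölder class.

## 1 Introduction

Consider the regression model

$$y_i=f(S_i)+\sigma\varepsilon_i,\qquad i=1,\dots,N. \tag{1}$$

Here $S_0=0$ and $S_i=X_1+\dots+X_i$, the $X_i$ are independent copies of a positive random variable $X$, and $N$ is the number of arrivals in $(0,1)$. The errors are independent standard normal variables, independent of the $X_i$, and $\sigma>0$ is known. Loss is squared $L^2[0,1]$ distance.

With $\nu$ equispaced points, the block thresholded wavelet estimators of Hall et al. (1998) and Cai (1999) adapt to the smoothness $\alpha$ and reach the minimax rate over a Hölder ball $\mathcal F$:

$$\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_2^2\le C\nu^{-2\alpha/(2\alpha+1)}. \tag{2}$$

Cai and Brown (1999) showed that uniformly distributed points may be handled as if they were equispaced when $\alpha\ge1/2$, obtaining (2) up to a logarithm. Chicken (2003) removed the logarithm and included Poisson arrivals. The starting point here is Theorem 1 of Chicken (n.d.), which gives (2) in model (1) when

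$$\mathbb EX=1/\nu,\qquad \operatorname{var}X\le c_1/\nu^2,\qquad \alpha\ge1/2. \tag{3}$$

That paper leaves open whether its conditions are necessary.

The attraction of these methods is that they work from the order of the sample points. Methods for irregular designs such as those of Kerkyacharian and Picard (2004), Antoniadis et al. (2014) and Schmidt-Hieber and Zamolodtchikov (2024) use all the locations. For unobserved renewal locations, Kumar (2015) obtained error $O(1/\nu)$ when $f$ is bandlimited and $\nu X$ is bounded. A related cost of an unobserved design, called the agnostic error, appears in the graphon bounds of Klopp et al. (2017).

In this paper all three conditions in (3) are dropped. With no recorded locations, the minimax risk is determined for every law of $X$ and every $\alpha>0$, with constants that do not depend on the law. This settles the question of necessity for rescalings of a fixed law. Unless the spacing is constant, no estimator based on order alone reaches (2) for $\alpha<1/2$. Finite variance is necessary at $\alpha=1/2$, and an explicit weaker tail condition replaces it for each larger $\alpha$.

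The same estimator can use occasional recorded locations, called *time stamps*. It remains minimax for every law when $\alpha<1$. Under the moment conditions in (3), about $\nu^{(1-2\alpha)/(1+2\alpha)}$ stamps extend (2) to $\alpha<1/2$.

Section 2 describes the wavelets and function spaces. The estimator and the theorems are in Section 3, and Section 4 evaluates the rates for particular processes. Section 5 contains the proofs. The test functions for the lower bounds are built in the Appendix.

## 2 Wavelets and function spaces

Let $\ell$ be the largest integer strictly below $\alpha$. The class $\mathcal F=\Lambda^\alpha(M)\cap L^2(M)$ consists of the functions on $[0,1]$ with

$$|f^{(\ell)}(x)-f^{(\ell)}(y)|\le M|x-y|^{\alpha-\ell},\qquad \|f\|_2\le M,$$

and, if $\alpha>1$, also $|f'|\le M$. This is the class used by Chicken (n.d.). Throughout,

$$q=2(\alpha\wedge1),\qquad \gamma=\frac{2\alpha}{2\alpha+1}.$$

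Then $\gamma<q\wedge1$, and $|f(x)-f(y)|^2\le M^2|x-y|^q$ for $f\in\mathcal F$.

The discrete wavelets of Alpert et al. (1993) will be used, since they need no boundary correction. Fix an integer order $r\ge1$ and let $K=2^J$. Identify $v\in\mathbb R^K$ with the step function equal to $v_l$ on $((l-1)/K,l/K]$, with the $L^2$ inner product. Let $\mathcal V_j$ be the space of vectors that are polynomials of degree less than $r$ on each of the $2^j$ consecutive runs of $K/2^j$ indices. Then $\mathcal V_0\subset\dots\subset\mathcal V_J=\mathbb R^K$.

Coordinates in an orthonormal basis of $\mathcal V_0$ are the coarse coefficients. Coordinates in an orthonormal basis of $\mathcal V_{j+1}\ominus\mathcal V_j$ are the detail coefficients at level $j$, and there are at most $r2^j$ of them.

Let $\theta_j$ be the vector of level $j$ coefficients of $(f(l/K))_{l\le K}$. If $f\in\mathcal F$ and $\alpha\le r$, Taylor's theorem on each run gives

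$$\sum_{j'\ge j}|\theta_{j'}|^2\le M^22^{-2j\alpha}. \tag{4}$$

## 3 The estimator

Fix $m\in\{1,2,\dots,\infty\}$. The data are $N$, the sequence $y_1,\dots,y_N$, and the stamps $S_i$ for those $i\le N$ that are multiples of $m$. All locations are recorded when $m=1$, and none when $m=\infty$. Write

$$R_m=\inf_{\tilde f}\sup_{f\in\mathcal F}\mathbb E\|\tilde f-f\|_2^2 .$$

The infimum is over all estimators based on these data, including those that know $\alpha$, $M$ and the law of $X$.

If $N<4$, put $\hat f=0$. Otherwise let $K$ be the largest power of two not exceeding $N/4$, and proceed in three steps.

*Interpolation.* Call $0$, $N$ and the multiples of $m$ between them the knots. Put $t_N=1$ and $t_i=S_i$ at the other knots. Define the remaining $t_i$ by linear interpolation in $i$.

*Selection.* For $1\le l\le K$ let $\iota(l)=\min\{i:t_i\ge l/K\}$ and

$$\kappa(l)=\min\Big\{N-K+l,\ \max_{1\le l'\le l}\big(\iota(l')+l-l'\big)\Big\}. \tag{5}$$

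Each grid point thus takes the first unused observation placed at or after it, subject to leaving enough for the later grid points. Both entries of the minimum increase strictly with $l$, so $1\le\kappa(1)<\dots<\kappa(K)\le N$. With no stamps, $\kappa(l)=\lceil lN/K\rceil$.

*Thresholding.* Transform the vector $(y_{\kappa(l)})_{l\le K}$ and keep its coarse coefficients. Cut each level of details into blocks of length $L=\max\{1,\lceil\log K\rceil\}$, the last possibly shorter. Apply the rule of Cai (1999) to each block $B$:

$$\tilde\theta_B=\Big(1-\frac{\lambda_BL\sigma^2}{K|\hat\theta_B|^2}\Big)_+\hat\theta_B,\qquad \lambda_*\le\lambda_B\le\lambda^*. \tag{6}$$

Here $\lambda_*=4.50524\ldots$ solves $\lambda-\log\lambda=3$, and $\lambda^*\ge\lambda_*$ is any constant. The $\lambda_B$ may depend on the data in any way. For example, they may minimize Stein's risk estimate over this interval, as in BlockSure (Chicken, n.d.). The inverse transform, read as a step function, is $\hat f$.

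Given the thresholds, the computation takes $O(N)$ operations. The selection step discards a fixed fraction of the data, and no attempt is made to optimize constants.

Replacing $X$ by $X\wedge1$ leaves the data unchanged. In the following definitions, and in Theorems 1 and 2, this replacement is understood. Let $a$ be a median of $X$, and set

$$n=\frac1{\mathbb EX},\qquad \bar m=m\wedge\lceil n\rceil,\qquad \Gamma=n\,\mathbb EX^{q+1},\qquad V_k=\mathbb E\Big(\sum_{i=1}^k(X_i-a)^2\Big)^{q/2}.$$

**Theorem 1** *For every law of $X$, every $m\in\{1,\dots,\infty\}$ and $0<\alpha\le r$,*

$$\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_2^2\le C\big(n^{-\gamma}+\Gamma+V_{\bar m}\big),$$

*where $C$ depends only on $\alpha,M,\sigma,r$ and $\lambda^*$.*

The three terms are the costs of noise, of gaps in the design, and of uncertainty about position between stamps.

**Theorem 2** *Suppose $\alpha<1$, or $m\ge n$ (which includes $m=\infty$). Then for every law of $X$,*

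$$R_m\ge c\big(n^{-\gamma}+\Gamma+V_{\bar m}\big),$$

*where $c>0$ depends only on $\alpha,M$ and $\sigma$. The bound persists if stamps are also supplied at any fixed set of at most $2n/\bar m$ further indices. For all $\alpha>0$ and all $m$,*

$$R_m\ge c\big(n^{-\gamma}+nP(X>1/2)\big). \tag{7}$$

So $\hat f$ is minimax to within a constant, uniformly over all renewal processes, whenever $\alpha\le r$ and either $\alpha<1$ or there are no stamps. In the remaining case, $\alpha\ge1$ with $m<n$, a matching bound for every law is not claimed. The bounds do match there for the rescaled laws of Section 4.

Let $\varphi=(1+\sqrt5)/2$.

**Theorem 3** *Let $X=Z/\nu$, where $Z>0$ has a fixed law with $\mathbb EZ=1$, and let $\nu\to\infty$. Then $R_\infty=O(\nu^{-\gamma})$ if and only if the following condition holds.*

| Smoothness | Condition on $Z$ |
|---|---|
| $0<\alpha<1/2$ | $Z=1$ almost surely |
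| $\alpha=1/2$ | $\mathbb EZ^2<\infty$ |
| $1/2<\alpha<\varphi/2$ | $P(Z>z)=O(z^{-1-1/(2\alpha)})$ |
| $\alpha=\varphi/2$ | $\sup_{z\ge2}\int_z^{z^2}t^{\varphi-1}P(Z>t)\,dt<\infty$ |
| $\alpha>\varphi/2$ | $P(Z>z)=O(z^{-1-\gamma})$ |

*For every $\alpha>0$, $R_1=O(\nu^{-\gamma})$ if and only if $P(Z>z)=O(z^{-1-\gamma})$. Whenever the relevant condition holds and $r\ge\alpha$, the estimator $\hat f$ satisfies (2).*

For $\alpha>\varphi/2\approx0.809$, recording every location therefore does not enlarge the set of laws for which (2) is attainable.

The first row also shows that the restriction $\alpha\ge1/2$ of Cai and Brown (1999) cannot be removed. Given $N$, Poisson arrivals are uniform order statistics. If the ordered responses at $N$ uniform points allowed risk $O(N^{-\gamma})$, averaging over $N$ would give $R_\infty=O(\nu^{-\gamma})$ for exponential $Z$. This is false for $\alpha<1/2$.

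## 4 Rates for particular processes

In this section $\nu$ is sufficiently large and $r\ge\alpha$. Constants may depend on $c_1$ or on the law of $Z$, but not on $\nu$ or $m$. The symbol $\asymp$ means equality up to constant factors.

**Corollary 1** *If $\mathbb EX=1/\nu$ and $\operatorname{var}X\le c_1/\nu^2$, then for all $\alpha>0$ and all $m$,*

$$\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_2^2\le C\Big\{\nu^{-\gamma}+\Big(\frac{m\wedge\nu}{\nu^2}\Big)^{\alpha\wedge1}\Big\}.$$

*If $X=Z/\nu$ with $Z$ fixed and nonconstant, the right side is the exact order of $R_m$.*

Taking $m=\infty$ and $\alpha\ge1/2$ recovers the rate of Chicken (n.d.). For $\alpha<1/2$ and a fixed nonconstant $Z$, the rate without stamps is $\nu^{-\alpha}$, and (2) holds exactly when $m=O(\nu^{4\alpha/(2\alpha+1)})$. At $\alpha=1/4$, for instance, the number of stamps required is of order $\nu^{1/3}$.

**Corollary 2** *Let $X=Z/\nu$, where $Z$ is fixed, $\mathbb EZ=1$, and $P(Z>z)\asymp z^{-p}$ as $z\to\infty$ with $1<p<2$. For all $\alpha>0$ and all $m$, both $R_m$ and the maximum risk of $\hat f$ have the order*

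$$\nu^{-\gamma}+\nu^{1-p}+\Big(\frac{(m\wedge\nu)^{1/p}}{\nu}\Big)^{2\alpha}(\log\nu)^{I(2\alpha=p)}.$$

For these laws, (2) is attainable without stamps if and only if

$$p>\varphi\qquad\text{and}\qquad\frac1{2(p-1)}\le\alpha\le\frac{p-1}{2(2-p)}.$$

## 5 Proofs

### 5.1 Preliminaries

In Sections 5.1 to 5.3, $0<X\le1$, and constants do not depend on $m$ or on the law of $X$.

Since $q\le2$, the sequence $V_k$ is nondecreasing and subadditive. Also $a^q\le2\mathbb EX^q$, and $\mathbb EX^q\,\mathbb EX\le\mathbb EX^{q+1}$. Together with Jensen's inequality, these facts give

$$V_{k'}\le\lceil k'/k\rceil V_k,\qquad V_1\le3\Gamma,\qquad n^{-q}\le\Gamma. \tag{8}$$

The first lemma is a version of the risk bounds in Cai (1999) and Chicken (n.d.). It is proved here so as to cover random thresholds.

**Lemma 1** *Let $z_l=f(l/K)+d_l+\sigma e_l$ for $l\le K$, where $f\in\mathcal F$, $\alpha\le r$, the $d_l$ are constants and the $e_l$ are independent standard normal variables. The thresholding step applied to $z$ gives*

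$$\mathbb E\|\hat f-f\|_2^2\le CK^{-\gamma}+CK^{-1}\sum_ld_l^2 .$$

*Proof:* In one block write $\hat\theta=\theta+\delta+w$, the three parts coming from $f$, $d$ and the noise. Put $\mu=\theta+\delta$, $\tau(\lambda)=(\lambda L\sigma^2/K)^{1/2}$ and $\tau=\tau(\lambda_B)$. Rule (6) satisfies $|\tilde\theta-\hat\theta|\le\tau$ and $|\tilde\theta|\le2(|\hat\theta|-\tau)_+$. These give, respectively,

$$|\tilde\theta-\mu|\le2\tau+(|w|-\tau)_+,\qquad |\tilde\theta-\mu|\le3|\mu|+2(|w|-\tau)_+ .$$

Hence, however $\lambda_B$ was chosen,

$$|\tilde\theta-\theta|\le3\min\{|\theta|,\tau(\lambda^*)\}+4|\delta|+2(|w|-\tau(\lambda_*))_+ . \tag{9}$$

With $s=(1-1/\lambda_*)/2>1/3$,

$$\mathbb E(|w|-\tau(\lambda_*))_+^2\le\frac{\sigma^2}K\,\mathbb E(\chi_L^2-\lambda_*L)_+\le\frac{\sigma^2}{sK}\,\mathbb Ee^{s(\chi^2_L-\lambda_*L)}=\frac{\sigma^2e^{-L}}{sK}\le\frac{3\sigma^2}{K^2}.$$

There are at most $K$ blocks, so these terms and the noise in the coarse coefficients contribute at most $C/K$. The squares of all the coefficients of $d$ sum to $K^{-1}\sum d_l^2$.

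For the first term in (9), choose $j_1$ with $2^{j_1}\le K^{1/(2\alpha+1)}<2^{j_1+1}$. There are at most $r2^{j_1}/L+j_1$ blocks below level $j_1$. By (4),

$$\sum_B\min\{|\theta_B|^2,\tau(\lambda^*)^2\}\le\frac{\lambda^*\sigma^2(r2^{j_1}+j_1L)}K+M^22^{-2j_1\alpha}\le CK^{-\gamma}.$$

Finally, $f$ is within squared distance $M^2K^{-q}\le M^2K^{-\gamma}$ of the step function with values $f(l/K)$. ∎

Define

$$T(x)=\min\{i\ge0:S_i\ge x\},\qquad \omega(w)=n\,\mathbb E[XI(X>w)],\qquad W=\sup_{i\ge0}(S_i-2i/n).$$

The next lemma collects renewal estimates in a form that is uniform in the law. Part (b) is an overshoot bound of the kind given by Lorden (1970). Part (c) follows the waiting time argument of Kiefer and Wolfowitz (1956).

**Lemma 2**

*(a) For $x>0$, $nx\le\mathbb ET(x)\le2x/\mathbb E(X\wedge x)$. In particular $\mathbb E(N+1)\le2n$.*

*(b) For $x\ge0$ and $w>0$, $P(S_{T(x)}\ge x+w)\le3\omega(w)$. Also $\mathbb E(1-S_N)^q\le3\Gamma$.*

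*(c) $\mathbb EW^q\le C\Gamma$.*

*(d) If $n\ge4$, then $P(N\notin[n/2,2n])\le C\Gamma$.*

*Proof:* (a) Wald's identity and $S_{T(x)}\ge x$ give the lower bound. Truncating the increments at $x$ leaves $T(x)$ unchanged and makes the stopped sum at most $2x$, which gives the upper bound. Note that $N+1=T(1)$.

(b) The case $x=0$ is trivial. Otherwise the event requires an $i$ with $X_{i+1}>w$ and $x-X_{i+1}<S_i<x$. By restarting at the first entrance, an open interval of length $v$ contains on average at most $\mathbb ET(v)$ of the $S_i$. Condition on $X_{i+1}$, sum over $i$ and use (a). The probability is at most

$$\frac{2\,\mathbb E[XI(X>w)]}{\mathbb E(X\wedge w)}\le\frac{2\omega(w)}{1-\omega(w)}.$$

This proves the bound when $\omega(w)\le1/3$, and otherwise there is nothing to prove. Taking $x=1-w$ gives $P(1-S_N>w)\le3\omega(w)$. Integration against $qw^{q-1}dw$ gives the moment bound.

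(c) Let $W_k=\max_{0\le i\le k}(S_i-2i/n)$, and let $\xi=X-2/n$ be independent of $W_k$. Then $W_{k+1}$ has the law of $(W_k+\xi)_+$. Taylor's theorem gives, for $w\ge0$,

$$|w+\xi|^{q+1}\le w^{q+1}+(q+1)w^q\xi+C|\xi|^{q+1}+Cw^{q-1}\xi^2I(q>1).$$

Here $\mathbb E\xi=-1/n$ and $n\mathbb E|\xi|^{q+1}\le C\Gamma$. For $q>1$, Jensen's inequality under the size-biased law of $X$ gives $n\mathbb E\xi^2=n\mathbb EX^2\le\Gamma^{1/q}$. Since $\mathbb EW_k^{q+1}\le\mathbb EW_{k+1}^{q+1}<\infty$, it follows that

$$\mathbb EW_k^q\le C\Gamma+C\Gamma^{1/q}(\mathbb EW_k^q)^{1-1/q}I(q>1).$$

Thus $\mathbb EW_k^q\le C\Gamma$. Now let $k\to\infty$.

(d) If $N<n/2$ then $S_{\lceil n/2\rceil}\ge1$, and if $N>2n$ then $S_{\lceil2n\rceil}<1$. In each case a sum of $k\le3n$ terms differs from its mean by at least $1/4$. Because $(\mathbb EX^2)^2\le\mathbb EX\,\mathbb EX^3$ and $X\le1$,

$$\mathbb E(S_k-k/n)^4\le C\{n\mathbb EX^4+(n\mathbb EX^2)^2\}\le Cn\mathbb EX^3\le C\Gamma.$$

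Markov's inequality completes the proof. ∎

### 5.2 Theorem 1

The indices $\kappa(l)$ are distinct and depend only on the design. Given the design, with $N\ge4$, Lemma 1 bounds the risk by

$$CK^{-\gamma}+CK^{-1}\sum_{l=1}^K|S_{\kappa(l)}-l/K|^q. \tag{10}$$

In particular the conditional risk is at most $C$, and this also holds when $N<4$. It may therefore be assumed that $n\ge8$. By Lemma 2(d), only the event $G=\{n/2\le N\le2n\}$ needs attention. On $G$, $n/16<K\le n/2$.

Put

$$W_b^-=\max_{0\le i\le b}\{S_b-S_i-2(b-i)/n\},\qquad W_b^+=\sup_{i\ge b}\{S_i-S_b-2(i-b)/n\}.$$

For fixed $b$, each is stochastically no larger than $W$. Now fix $l$, let $b=\kappa(l)$, and work on $G$.

Suppose first that $t_b\ge l/K$. By (5), $b\le\iota(l')+l-l'$ for some $l'\le l$. The index $i=\iota(l')-1$ has $t_i<l'/K$. So $i<b$ and $l/K>t_i+(b-i-1)/K$, which gives

$$t_b-l/K\le1/K+\{t_b-t_i-(b-i)/K\}.$$

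The expression in braces is linear in $i$ between knots. Its maximum over $0\le i\le b$ is attained at $i=b$, where it vanishes, or at a knot $i<b$, where $t_i=S_i$. Since $1/K\ge2/n$, it is at most $|t_b-S_b|+W_b^-$.

Suppose instead that $t_b<l/K$. Then $b<\iota(l)$, so $b=N-K+l$ and

$$l/K-t_b=1-(N-b)/K-t_b\le(1-S_N)+W_b^++|S_b-t_b|.$$

Let $t_i^\circ$ interpolate the true values $S_i$ at all the knots, including $N$. Then $|t_i-t_i^\circ|\le1-S_N$, and in both cases

$$|S_b-l/K|\le1/K+3(1-S_N)+W_b^-+W_b^++2|S_b-t_b^\circ|. \tag{11}$$

The last term is handled by exchangeability, as in Kumar (2015). Given $N$, the knots are fixed and $X_1,\dots,X_N$ are exchangeable. Fix $b$ between consecutive knots $i_0<i_1$, and condition also on the unordered values of $X_{i_0+1},\dots,X_{i_1}$. Then $S_b-t_b^\circ$ is a centered sum drawn without replacement from these values. Its variance is at most $\sum_{i_0<i\le i_1}(X_i-a)^2$.

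On $G$, $i_1-i_0\le m\wedge N\le2\bar m$. Jensen's inequality and a second use of exchangeability give, on $G$,

$$\mathbb E\big[|S_b-t_b^\circ|^q\mid N\big]\le\mathbb E\Big[\Big(\sum_{i\le2\bar m}(X_i-a)^2\Big)^{q/2}\Bigm|N\Big].$$

Hence $\mathbb E\big[I(G)\sum_{b\le N}|S_b-t_b^\circ|^q\big]\le2nV_{2\bar m}\le4nV_{\bar m}$.

Raise (11) to the power $q$ and sum over $l$. As $\kappa$ is injective, the sum over selected indices is at most the sum over all $b\le N\le2n$. Lemma 2 and (8) give

$$\mathbb E\Big[I(G)K^{-1}\sum_l|S_{\kappa(l)}-l/K|^q\Big]\le C\{n^{-q}+\mathbb E(1-S_N)^q+\mathbb EW^q+V_{\bar m}\}\le C(\Gamma+V_{\bar m}).$$

With (10), this proves the theorem. ∎

### 5.3 Theorem 2

Let $R$ be the minimax risk when the further stamps are supplied, so that $R_1\le R\le R_m$. The functions $\psi_I$ and $g_H$ are those of Lemma 3 in the Appendix.

**Noise and gaps.** For every $\alpha>0$ and $0<t<1$,

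$$R_1\ge cn^{-\gamma},\qquad R_1\ge ct^{2\alpha+1}nP(X>t), \tag{12}$$

and for $\alpha<1$,

$$R_1\ge c\Gamma. \tag{13}$$

Each bound uses the prior $f=\sum_I\xi_I\psi_I$, with independent fair signs $\xi_I$ and a suitable family of dyadic intervals $I$.

The first is Assouad's argument (Tsybakov, 2009). Use all intervals of the dyadic length $h$ with $h\le n^{-1/(2\alpha+1)}<2h$. As $\mathbb EN\le2n$, at least half of them contain on average at most $4nh$ sample points. Reversing the sign on such an interval changes the law of the data by Kullback–Leibler divergence at most $Cnh^{2\alpha+1}\le C$. The two error probabilities of any test for that sign then sum to at least $e^{-C}/2$. Each such interval contributes $ch^{2\alpha+1}$ to the Bayes risk, for a total of $ch^{2\alpha}\ge cn^{-\gamma}$.

For the other bounds, call $I$ empty if it contains no sample point. Given the data and the signs on nonempty intervals, the signs on empty intervals are still independent and fair. The Bayes risk is thus at least

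$$\mathbb E\sum_{I\text{ empty}}\|\psi_I\|_2^2=c\,\mathbb E\sum_{I\text{ empty}}|I|^{2\alpha+1}.$$

The intervals $(S_{i-1},S_{i-1}+X_i/2)$ with $S_{i-1}<1/2$ are disjoint, empty and contained in $(0,1)$. Each contains a dyadic interval of every dyadic length at most $X_i/4$. The event $S_{i-1}<1/2$ is independent of $X_i$, and these events have probabilities summing to $\mathbb ET(1/2)\ge n/2$. Using the one dyadic length in $(t/8,t/4]$ gives the second part of (12), and hence (7). Using all lengths, as is allowed for $\alpha<1$, gives (13).

**Position.** Assume from now on that $\alpha<1$ or $m\ge n$. It suffices to prove

$$V_{\bar m}\le CR. \tag{14}$$

Indeed, (13) covers $\Gamma$ when $\alpha<1$. When $\alpha\ge1$ and $m\ge n$, the bound $a\le2/n$ gives $\Gamma\le n\mathbb EX^2\le2V_{\bar m}+8/n$.

Put $H=\bar m/(3000n)$. Then $H\le1/1500$, and $H\ge1/3000$ if $m\ge n$. If $nH<32$, then $\bar m$ is bounded. In that case (14) follows from (8) and (13) for $\alpha<1$. For $\alpha\ge1$ it follows from (12), because $n$ is then bounded.

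So assume $nH\ge32$ and let $k=\lfloor nH/32\rfloor$. By (8), $V_{\bar m}\le CV_k$. With an independent copy $X_i',S_i'$ of the process, define

$$\Theta=\mathbb E\big[|S_k-S_k'|^q\,I(S_k+S_k'\le H/4)\big].$$

Step 1 shows that $V_k\le C(\Theta+R)$. Steps 2 to 4 show that $\Theta\le CR$.

*Step 1: comparison with $\Theta$.* Let $Q=\sum_{i\le k}(X_i-X_i')^2$. Given $X_1,\dots,X_k$, each inequality $|X_i-X_i'|\ge|X_i-a|$ holds with probability at least $1/2$. Therefore $Q\ge\rho\sum_{i\le k}(X_i-a)^2$ for a variable $\rho\in[0,1]$ with conditional mean at least $1/2$. As $\rho^{q/2}\ge\rho$, this gives $\mathbb EQ^{q/2}\ge V_k/2$.

Exchanging $X_i$ with $X_i'$ preserves $Q$, the sum $S_k+S_k'$ and the joint law. Khintchine's inequality, $\mathbb E|\sum\xi_ic_i|^q\ge c(\sum c_i^2)^{q/2}$ for fair signs, then yields

$$\Theta\ge c\,\mathbb E\big[Q^{q/2}I(S_k+S_k'\le H/4)\big].$$

Bound the complementary indicator by $(4/H)\sum_i(X_i+X_i')$. In the $i$th term, split the $i$th summand off $Q$ by subadditivity of $x^{q/2}$. Since $4k/H\le n/8$,

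$$\mathbb E\big[Q^{q/2}I(S_k+S_k'>H/4)\big]\le\tfrac14\mathbb EQ^{q/2}+\frac{4k}H\,\mathbb E\big[(X+X')|X-X'|^q\big].$$

If $\alpha<1$, the last term is at most $\Gamma/2\le CR$. If $\alpha\ge1$, then $q=2$. Splitting according to whether $X+X'\le H/16$ bounds that term by

$$\tfrac14\mathbb EQ+\tfrac n2P(X>H/32)\le\tfrac14\mathbb EQ+CR,$$

by (12) and $H\ge1/3000$. In both cases $V_k\le C(\Theta+R)$.

*Step 2: cells without stamps.* Suppose $\omega(H)>1/12$. For $\alpha<1$, $R\ge c\Gamma\ge cH^q\omega(H)$. For $\alpha\ge1$, $R\ge cnP(X>H)\ge c\omega(H)$. As $\Theta\le H^q$, both give $\Theta\le CR$. So assume $\omega(H)\le1/12$.

Form $n_0=\lfloor1/(5H)\rfloor\ge1/(10H)$ consecutive cells $[x,x+5H)$ in $[0,1)$. Let $D=\lceil65nH\rceil$, so that $D\le66nH\le n$. Call an index stamped if it is a multiple of $m$ or one of the further indices. Let

$$G_x=\{S_{T(x)}<x+H,\text{ and no index in }(T(x),T(x)+D]\text{ is stamped}\}.$$

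By Lemma 2(b), the first requirement fails with probability at most $1/4$.

Consider a stamped index $i$ and put $i'=(i-D-1)_+$. If $i$ violates the second requirement for the cell at $x$, then $S_{i'}\le x\le S_{i-1}$. The number of such cells is at most $I(S_{i'}<1)\{1+(S_{i-1}-S_{i'})/(5H)\}$. By independence of the increments, its mean is at most $15P(i\le N+D+1)$. Summing over stamped indices gives at most

$$15\Big(\frac{3n}m+\frac{2n}{\bar m}\Big)\le\frac{75n}{\bar m}=\frac1{40H}\le\frac{n_0}4 .$$

Consequently

$$\sum_xP(G_x)\ge n_0/2. \tag{15}$$

*Step 3: an exchange that leaves the data unchanged.* Take the prior

$$f=\sum_xg_H(\cdot-U_x),$$

where $U_x$ is uniform on $[x+2H,x+3H]$, independently over cells and independently of the design and noise. Fix a cell and write $U=U_x$. The idea is to exchange $k$ spacings lying before the pattern with $k$ spacings lying after it, and to move the pattern along with the points inside it.

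Take integers $s\ge0$ and $t>s+k$ such that no index in $(s,t+k)$ is stamped. Put

$$A=S_{s+k}-S_s,\qquad B=S_{t+k}-S_t,\qquad U^*=U+B-A.$$

Let $\Pi_{s,t}$ exchange $(X_{s+1},\dots,X_{s+k})$ with $(X_{t+1},\dots,X_{t+k})$ and replace $U$ by $U^*$. This map is an involution. It preserves the product of Lebesgue measure in $U$ and the law of the spacings. The new arrival times satisfy

$$S_i^*=S_i\quad(i\le s\text{ or }i\ge t+k),\qquad S_i^*-U^*=S_i-U\quad(s+k\le i\le t). \tag{16}$$

Let $E_{s,t}$ be the event that

$$T(x)=s,\quad S_{s+k}\le U,\quad T(U+H)=t,\quad S_{t+k}<x+5H,\quad U,U^*\in[x+2H,x+3H].$$

By (16), $\Pi_{s,t}$ maps $E_{s,t}$ onto itself, so it preserves probability on that event. The events $E_{s,t}$ are disjoint.

Hold the errors and the other cells' shifts fixed. On $E_{s,t}$, the map changes neither $N$ nor any stamp. The points that move stay inside the cell, where the other patterns vanish. The cell's own pattern contributes zero to $y_i$ for $i\le s+k$ and for $i\ge t$, both before and after the exchange. For the indices in between, its contribution is unchanged by (16). The data are therefore identical.

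Any estimator takes the same value at the two paired outcomes, so the sum of its two losses on the cell is at least half the squared distance between the two patterns. By Lemma 3, its Bayes risk on the cell is at least

$$\frac14\sum_{s,t}\mathbb E\big[I(E_{s,t})\|g_H(\cdot-U)-g_H(\cdot-U^*)\|_2^2\big]\ge cH\sum_{s,t}\mathbb E\big[I(E_{s,t})\,|A-B|^qI(A+B\le H/4)\big]. \tag{17}$$

Here $H^{1+2\alpha-q}=H$ for $\alpha\le1$, while $H$ is bounded below for $\alpha>1$.

*Step 4: the exchange is often available.* Now take $s=T(x)$ and $t=T(U+H)$. The event $E_{s,t}$ occurs, for an admissible pair $(s,t)$, whenever the following hold:

1. $G_x$ occurs and $|U-x-5H/2|\le H/4$;
2. $t-s-k\le64nH$ and $S_t<U+2H$;
3. $A+B\le H/4$.

Indeed, these give $S_{s+k}<x+5H/4<U$, $S_{t+k}<x+5H$, $|U^*-U|\le H/4$ and $t+k-s\le D$.

Condition 1 has probability $P(G_x)/2$. It is independent of $A$, which has the law of $S_k$.

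Next condition on $U$ and on the spacings up to index $s+k$, and suppose that condition 1 holds and $A\le H/4$. The remaining distance to $U+H$ lies in $(0,4H]$. By Lemma 2(a), the conditional mean of $t-s-k$ is at most $8nH/(1-\omega(H))\le16nH$. Markov's inequality and Lemma 2(b) show that condition 2 has conditional probability at least $1-1/4-1/4=1/2$.

Finally, $t$ is a stopping time given $U$. So $B$ has the law of $S_k$ and is independent of $U$ and of the process up to index $t$.

The right side of (17) is therefore at least $cH\Theta P(G_x)/4$. Summing over cells and using (15) gives $R\ge c\Theta$. This proves (14) and the theorem. ∎

### 5.4 The corollaries and Theorem 3

In all these statements $n\asymp\nu$, so $\bar m\asymp m\wedge\nu$. For Corollary 1 this follows from $\mathbb EX-\mathbb EX^2\le\mathbb E(X\wedge1)\le\mathbb EX$. For $X=Z/\nu$ it follows from $\mathbb E(Z\wedge\nu)\to1$.

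When $X=Z/\nu$, write $\zeta=|Z\wedge\nu-\nu a|$. Then $\nu^qV_k=\mathbb E(\sum_{i\le k}\zeta_i^2)^{q/2}$ for independent copies $\zeta_i$. Since $\nu a\le2$, for large $\nu$ we have $\zeta\le\nu$ and

$$P(\zeta>t)\le P(Z>t)\quad(t\ge2),\qquad P(\zeta>t)\ge P(Z>2t)\quad(2\le t<\nu/2). \tag{18}$$

**Corollary 1.** Jensen's inequality gives $V_k\le(3k\mathbb EX^2)^{q/2}\le C(k/\nu^2)^{q/2}$. It also gives $\Gamma\le(n\mathbb EX^2)^q$ if $q\le1$, while $\Gamma\le n\mathbb EX^2$ if $q\ge1$. Thus $\Gamma\le C\nu^{-\gamma}$, and Theorem 1 gives the upper bound.

If $Z$ is nonconstant, then $P(\zeta>\delta)\ge\delta$ for some $\delta>0$ and all large $\nu$. Let $\rho$ be the fraction of $\zeta_1,\dots,\zeta_k$ exceeding $\delta$. Then

$$\nu^qV_k\ge\delta^qk^{q/2}\,\mathbb E\rho\ge ck^{q/2}. \tag{19}$$

Theorem 2 now gives the lower bound for $\alpha<1$. For $\alpha\ge1$ the term $\nu^{-\gamma}$ dominates, and (7) suffices. ∎

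**Power tails.** Suppose $P(Z>z)=O(z^{-p})$ with $1<p<2$. Integration gives

$$\Gamma\le C(\nu^{1-p}+\nu^{-q}\log\nu)\le C(\nu^{1-p}+\nu^{-\gamma}). \tag{20}$$

For $k\le\lceil n\rceil$ and $b=2k^{1/p}$,

$$ck\int_{2b}^\nu t^{q-1}P(Z>t)\,dt\ \le\ \nu^qV_k\ \le\ Cb^q+Ck\int_b^\nu t^{q-1}P(Z>t)\,dt. \tag{21}$$

The upper bound follows from (18) and

$$\nu^qV_k\le\big(k\,\mathbb E[\zeta^2I(\zeta\le b)]\big)^{q/2}+k\,\mathbb E[\zeta^qI(\zeta>b)].$$

For the lower bound, use $\nu^qV_k\ge\mathbb E\max_i\zeta_i^q$ and $P(\max_i\zeta_i>t)\ge\frac12\min\{1,kP(\zeta>t)\}$. Then apply (18), noting that $kP(\zeta>t)\le C$ for $t\ge b$.

**Corollary 2.** By (21), $V_k\asymp(k^{1/p}/\nu)^q$ if $q<p$, and there is an additional factor $\log\nu$ if $q=p$. In both cases $\alpha<1$. If $q>p$, then $V_k\le Ck\nu^{-p}\le C\nu^{1-p}$, and the last term in the corollary is also $O(\nu^{1-p})$. Finally $nP(X>1/2)\asymp\nu^{1-p}$. Theorems 1 and 2 and (20) finish the proof. ∎

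**Theorem 3.** By (7), for any $m$ the bound $R_m=O(\nu^{-\gamma})$ forces

$$P(Z>z)=O(z^{-1-\gamma}). \tag{22}$$

Conversely, (22) gives $\Gamma=O(\nu^{-\gamma})$ by (20). As $V_1\le3\Gamma$, this proves the statement about $R_1$.

Every condition in the table implies (22). In the third row this is because $1/(2\alpha)>\gamma$. In the fourth, $1+\gamma=\varphi$ and the integral is at least $cz^{2\varphi}P(Z>z^2)$. So (22) may be assumed. By Theorems 1 and 2, it remains to decide when $V_k=O(\nu^{-\gamma})$ for $k=\lceil n\rceil$.

If $\alpha<1/2$ and $Z$ is nonconstant, (19) gives $V_k\ge c\nu^{-\alpha}$, and $\alpha<\gamma$. If $Z$ is constant, $V_k=0$.

If $\alpha=1/2$, Corollary 1 gives sufficiency. For fixed $z\le\nu$, $\zeta\ge(Z\wedge z-2)_+$. The law of large numbers gives

$$\liminf_{\nu\to\infty}\nu^{1/2}V_k\ge\{\mathbb E(Z\wedge z-2)_+^2\}^{1/2}.$$

Letting $z\to\infty$ shows that finite variance is necessary.

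If $1<q<\varphi$, put $p=1+1/q$. Then $q<p<2$ and $q-\gamma=q/p$. Under the stated tail condition, (21) gives $V_k\le C\nu^{q/p-q}=C\nu^{-\gamma}$. Conversely, this bound implies $\mathbb E\max_i\zeta_i^q\le C\nu^{q/p}$. For large $C'$, Markov's inequality gives $P(\max_i\zeta_i>C'\nu^{1/p})\le1/2$, whence $kP(\zeta>C'\nu^{1/p})\le\log2$. By (18), $P(Z>z)=O(z^{-p})$.

If $q>\varphi$, then $p=1+\gamma<q$. Here (21) and (22) give $V_k\le C\nu^{1-p}=C\nu^{-\gamma}$.

If $q=\varphi$, apply (21) with $p=\varphi$. The required bound is $\nu^\varphi V_k=O(\nu)$. Since $b^\varphi\asymp\nu$ and $\nu\le b^2$, the condition in the table is sufficient. Conversely, $2b\le\nu^{2/3}$ for large $\nu$. The left side of (21) then shows that the integrals of $t^{\varphi-1}P(Z>t)$ over $[z,z^{3/2}]$ are bounded in $z$. Two such ranges cover $[z,z^2]$. ∎

## 6 Appendix

The test functions used in Section 5.3 are constructed here.

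**Lemma 3** *There are nonzero continuous functions $\psi$ and $g$, vanishing outside $(0,1)$ and depending only on $\alpha$ and $M$, with the following properties.*

*(a) For a dyadic interval $I=[x,x+h)\subset[0,1)$, let $\psi_I(y)=h^\alpha\psi((y-x)/h)$. For any signs, $\sum\xi_I\psi_I\in\mathcal F$ when the sum is over intervals of one length. If $\alpha<1$, the sum may be over all dyadic intervals.*

*(b) For $0<H\le1$, let $g_H(y)=H^\alpha g(y/H)$. Any sum of translates of $g_H$ to disjoint subintervals of $[0,1]$ belongs to $\mathcal F$, and*

$$\int_{\mathbb R}\{g_H(y+t)-g_H(y)\}^2dy\ge cH^{1+2\alpha-q}|t|^q,\qquad|t|\le H/4.$$

*Proof:* The rescaling preserves the Hölder constant of the $\ell$th derivative. It does not increase the supremum norm or, for $\alpha>1$, the bound on the first derivative. Adding copies with disjoint supports at most doubles the Hölder constant.

For $\alpha<1$, a series whose $j$th term is bounded by $C2^{-j\alpha}$ and has derivative bounded by $C2^{j(1-\alpha)}$ is bounded and Hölder of order $\alpha$. This is seen by splitting the series where $2^{-j}$ passes $|x-y|$. So (a) holds with $\psi$ a small multiple of any nonzero smooth function compactly supported in $(0,1)$.

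By scaling, the inequality in (b) need only be proved for $H=1$ and $0<t\le1/4$. For $\alpha\ge1$ take $g=\psi$. The ratio of the integral to $t^2$ is positive and continuous, and it tends to $\|\psi'\|_2^2>0$ as $t\to0$.

For $\alpha<1$ use the Weierstrass function

$$v(y)=\sum_{j\ge0}2^{-j\alpha}\sin(2^{j+2}\pi y).$$

It is Hölder of order $\alpha$ and vanishes at $0$ and $1$. Let $g$ be a small multiple of $v$ on $[0,1]$ and zero elsewhere. By orthogonality,

$$\int_0^{1/2}\{v(y+t)-v(y)\}^2dy=\sum_{j\ge0}2^{-2j\alpha}\sin^2(2^{j+1}\pi t).$$

The term with $1/8<2^jt\le1/4$ is at least $(4t)^{2\alpha}/2$. ∎

## References

Alpert, B., Beylkin, G., Coifman, R. and Rokhlin, V. (1993). Wavelet-like bases for the fast solution of second-kind integral equations. *SIAM J. Sci. Comput.* **14** 159–184.

Antoniadis, A., Pensky, M. and Sapatinas, T. (2014). Nonparametric regression estimation based on spatially inhomogeneous data: minimax global convergence rates and adaptivity. *ESAIM Probab. Stat.* **18** 1–41.

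Cai, T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.* **27** 898–924.

Cai, T. and Brown, L. (1999). Wavelet estimation for samples with random uniform design. *Statist. Probab. Lett.* **42** 313–321.

Chicken, E. (2003). Block thresholding and wavelet estimation for nonequispaced samples. *J. Statist. Plann. Inference* **116** 113–129.

Chicken, E. (n.d.). Nonparametric regression on random processes and designs. Manuscript, Florida State University.

Hall, P., Kerkyacharian, G. and Picard, D. (1998). Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.* **26** 922–942.

Kerkyacharian, G. and Picard, D. (2004). Regression in random design and warped wavelets. *Bernoulli* **10** 1053–1105.

Kiefer, J. and Wolfowitz, J. (1956). On the characteristics of the general queueing process, with applications to random walk. *Ann. Math. Statist.* **27** 147–161.

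Klopp, O., Tsybakov, A. B. and Verzelen, N. (2017). Oracle inequalities for network models and sparse graphon estimation. *Ann. Statist.* **45** 316–354.

Kumar, A. (2015). Bandlimited spatial field sampling with mobile sensors in the absence of location information. arXiv:1509.03966.

Lorden, G. (1970). On excess over the boundary. *Ann. Math. Statist.* **41** 520–527.

Schmidt-Hieber, J. and Zamolodtchikov, P. (2024). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli* **30**. arXiv:2204.05003.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
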